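# BOUNDARY CONTROLLABILITY OF ENERGY MINIMIZERS IN MOONEY–RIVLIN HYPERELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which deformations of a compressible Mooney–Rivlin body can be produced from its boundary if the state is a global energy minimizer. On a bounded Lipschitz domain with connected exterior, the restriction of every compactly supported smooth diffeomorphism of $\mathbb R^3$ is shown to be a weak $W^{1,2}$ limit of global minimizers with bounded energy. Their boundary values differ from those of the target only on an arbitrarily small patch. In particular, limits of minimizers need not be minimizers or equilibria. We then consider implant design in a laterally clamped and confined slab, admitting smooth implants of arbitrary shape. For bonded contact, the infimum of the tracking error on the skin is zero for every target compatible with the confinement. For frictionless contact, we control the shape of the skin, but not its parametrization. The proofs use the quadratic growth of the energy. The controls carry long thin needles, and the approximation is not uniform.

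**Key words.** polyconvex elasticity, implant design, approximate controllability, homogenization of obstacles

**AMS subject classifications.** 49J20, 49J45, 74B20, 74M15, 93B05

## 1. Introduction.

A facial implant acts on the inner surface of a layer of soft tissue, while its success is judged on the outer surface. Before optimizing its shape, one would like to know which results can be attained at all. Since the deformations are large, this is a controllability question for the energy minimizers of nonlinear elasticity.

Lubkoll, Schiela, and Weiser [11] formulated implant design as an optimization problem constrained by a polyconvex obstacle problem. Building on Ball's theory [1], they proved existence of optimal controls for a simplified model with dead loads, and they took the compressible Mooney–Rivlin law as their main example. Schiela and Stöcklein [14] extended the existence result to contact with a fixed obstacle. Neither work describes the attainable states.

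Standard theory suggests that these states are few. In linear elasticity, a limit of equilibria is an equilibrium, whatever happens on the boundary. For quasiconvex energies with two-sided polynomial growth, a cut-off argument shows that weak limits of minimizers are minimal under compactly supported variations. Certain elliptic energies have large families of irregular critical points [12, 15], and smooth equilibria need not be unique [10], but these results do not concern global minimizers.

In the present work we show that, for Mooney–Rivlin materials, global minimality imposes no equation on weak limits. Every compactly supported smooth diffeomorphism is a weak limit of global minimizers of pure displacement problems, and it suffices to modify its boundary values on a small patch (Theorem 4.1). For the design problem in a confined slab, every target within the confinement can be approximated if the tissue is bonded to the implant (Corollary 5.2). A weaker statement holds for frictionless contact (Theorem 5.1). The implants are smooth, but they are not normal graphs over the bone, as they are in [11].

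The reason is that the boundary can be drawn through the interior of the body along a thin needle. Every material surface that crosses the needle must then be stretched over its tip. At a critical radius this costs a finite energy per unit length, and many needles add a bulk term of our choice to the energy.

The logarithmic scaling is that of the "strange term" of Cioranescu and Murat [6]. Line energies detected by a pulled-back area form go back to Brezis, Coron, and Lieb [3]. Conti and De Lellis [7] showed that the exponent two permits singular limits of elastic deformations; see also [2, 8]. Those examples concern invertibility and Lavrentiev gaps. Here the limits are diffeomorphisms, and what is lost is equilibrium. To our knowledge, no controllability result of this kind was known for polyconvex minimizers.

Section 2 introduces the forward problems. In section 3 we derive the effective energy of systems of needles. Sections 4 and 5 apply it to displacement control and to implant design.

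*Notation.* We write $x=(x',x_3)$ and $\operatorname{cof}F=(\det F)F^{-T}$. The rows of $\operatorname{cof}\nabla v$ are denoted by $c_i(v)$, so that $c_3(v)=\nabla v_1\times\nabla v_2$. For $v\in W^{1,2}$ they are divergence free and satisfy $c_i(v)\cdot\nabla v_j=\delta_{ij}\det\nabla v$. For an open set $G$, let $\mathcal D(G)$ be the group of $C^\infty$ diffeomorphisms of $\mathbb R^3$ that equal the identity outside a compact subset of $G$. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

## 2. Modeling.

We first fix the material law and then describe two ways of acting on the boundary.

**2.1. Material law.** The energy of a deformation $y$ is $\mathcal E(y)=\int_\Omega W(\nabla y)\,dx$. The following assumption is in force throughout.

*Assumption 2.1.*

1. $\Omega\subset\{x_3>0\}$ is a bounded, connected Lipschitz domain.
2. $W(F)=+\infty$ if $\det F\le0$, and otherwise
$$W(F)=\frac a2|F|^2+\frac b2|\operatorname{cof}F|^2+h(\det F),\qquad a,b>0.$$
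3. The function $h\in C^\infty(0,\infty)$ is convex and nonnegative, and $h(t)\to\infty$ as $t\to0$.

Up to an additive constant, this includes both laws in [11, (22)]. We set $\mathcal A=\{y\in W^{1,2}(\Omega;\mathbb R^3):\mathcal E(y)<\infty\}$. Since $|\det F|^{4/3}\le|\operatorname{cof}F|^2$, Ball's theory applies.

**Lemma 2.1.** *Let $y_n\rightharpoonup y$ in $W^{1,2}$ with $\mathcal E(y_n)$ bounded. Then $y\in\mathcal A$, $\operatorname{cof}\nabla y_n\rightharpoonup\operatorname{cof}\nabla y$ in $L^2$, and $\int_AW(\nabla y)\le\liminf\int_AW(\nabla y_n)$ for every measurable $A\subset\Omega$.*

*Proof.* See [1] and [4, Thm. 7.6-1 and the proof of Thm. 7.7-1]. □

Since $\det\nabla y>0$ a.e., the area formula shows that preimages of null sets under $y\in\mathcal A$ are null sets. We use this without further comment.

**2.2. Forward problem: Prescribed displacement.** For a control $\varphi\in\mathcal D(\mathbb R^3)$, a state is a solution of
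$$\min_{y\in\mathcal A}\mathcal E(y)\quad\text{subject to}\quad y=\varphi\ \text{ on }\partial\Omega.\tag{1}$$
As is well known, the boundary values confine the whole body.

**Lemma 2.2.** *If $y\in\mathcal A$ and $y=\varphi$ on $\partial\Omega$, then $y(x)\in\varphi(\Omega)$ a.e.*

*Proof.* Extend $y$ by $\varphi$ outside $\Omega$. Let $0\le\psi\in C_c^\infty(\mathbb R^3\setminus\varphi(\overline\Omega))$ and $q(z)=\int_{-\infty}^{z_1}\psi(t,z_2,z_3)\,dt$. Let $\chi$ be a cut-off function equal to one near $\overline\Omega$. As $c_1(y)\in L^2_{\rm loc}$ is divergence free,
$$\int\chi\,\psi(y)\det\nabla y\,dx=-\int q(y)\,c_1(y)\cdot\nabla\chi\,dx.$$
The right-hand side is the same for $y$ and for $\varphi$. Hence $\int_\Omega\psi(y)\det\nabla y=\int_\Omega\psi(\varphi)\det\nabla\varphi=0$, and so $\psi(y)=0$ a.e. in $\Omega$. □

**2.3. Forward problem: Implant obstacle.** The bone is the half-space $B=\{x_3<0\}$. For implant design we take a slab $\Omega=\omega\times(0,d)$ over a planar Lipschitz domain $\omega$. Its boundary consists of the contact surface $\Gamma_c=\omega\times\{0\}$, the skin $\Gamma_t=\omega\times\{d\}$, and the artificial lateral boundary $\Gamma_d$.

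With $G=\omega\times\mathbb R$, an implant is described by $\varphi\in\mathcal D(G)$. Bone and implant together occupy $\varphi(B)$. The tissue may neither enter this set nor leave the cylinder $\overline G$. A *sliding state* is a solution of
$$\min_{y\in\mathcal A}\mathcal E(y)\quad\text{subject to}\quad y=\mathrm{id}\ \text{ on }\Gamma_d,\qquad y(x)\in\overline G\setminus\varphi(B)\ \text{ a.e. in }\Omega.\tag{2}$$
A *bonded state* solves (2) with the additional constraint $y=\varphi$ on $\Gamma_c$. The design problem is to minimize
$$J_0(y)=\tfrac12\|y-y_{\rm ref}\|^2_{L^2(\Gamma_t)}$$
over all implants and their states.

In each forward problem $\varphi$ itself is admissible, and the constraints are weakly closed. Thus states exist by Lemma 2.1, and they satisfy $\mathcal E(y)\le\mathcal E(\varphi)$.

## 3. Effective energy of needles.

In this section $\Omega$ is any domain as in Assumption 2.1.

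*Assumption 3.1.*

1. $y_0\in\mathcal D(\mathbb R^3)$, and $R$ is so large that $\{|x|<R\}$ contains $\overline\Omega$ and the support of $y_0-\mathrm{id}$.
2. $G\supset\Omega$ is open and connected. It contains $D_0\times\{|x_3|>R\}$ for some open disc $D_0\subset\mathbb R^2$.
3. The weights $w_1,w_2,w_3:\mathbb R^3\to[0,\infty)$ are bounded, lower semicontinuous, and vanish a.e. outside $G$.

To each $y\in\mathcal A$ we associate $v=y_0^{-1}\circ y$. Then $\nabla v$ and $\operatorname{cof}\nabla v$ belong to $L^2$, and $\det\nabla v>0$ a.e. In the situation of Lemma 2.1, the chain rule gives $v_n\rightharpoonup v$ in $W^{1,2}$ and $c_i(v_n)\rightharpoonup c_i(v)$ in $L^2$. By Egorov's theorem, $\int_{\{v\in U\}}|c_i(v)|\,dx$ is therefore lower semicontinuous along such sequences whenever $U$ is open. We define
$$\mathcal F(y)=\mathcal E(y)+\sum_{i=1}^3\int_\Omega w_i(v)\,|c_i(v)|\,dx.\tag{3}$$

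**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then there are $\Phi_n\in\mathcal D(G)$ such that $\varphi_n=y_0\circ\Phi_n$ has the following properties.*

(i) *$\varphi_n\rightharpoonup y_0$ in $W^{1,2}(\Omega)$ and $\limsup\mathcal E(\varphi_n)\le\mathcal F(y_0)$.*

(ii) *Suppose that, along a subsequence, $y_n\rightharpoonup y$ in $W^{1,2}(\Omega)$ with bounded energy and $y_n(x)\notin\varphi_n(B)$ a.e. Then $\mathcal F(y)\le\liminf\mathcal E(y_n)$ along that subsequence.*

The proof needs three lemmas. A *wire* is a smooth injective curve $\gamma:\mathbb R\to G$, parametrized by arclength, with $\dot\gamma(s)=e_3$ and $\gamma(s)\in D_0\times\mathbb R$ for large $|s|$. Choose a smooth orthonormal normal frame that is constant for large $|s|$. It defines tubular coordinates
$$\Psi(s,\zeta)=\gamma(s)+\zeta_1n_1(s)+\zeta_2n_2(s),$$
and we orient it so that $\nabla\Psi$ differs from a rotation by $O(|\zeta|)$. The *needle* of height $H$ and radius $\rho<1$ is
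$$\mathcal N=\{z:\operatorname{dist}(z,\gamma)<\rho,\ z_3<H\}.$$
We always take $\rho$ within the range of the tubular coordinates, and $H$ so large that $\gamma$ is a single vertical ray above height $H-3$. The needle has *tension* $\lambda>0$ if
$$\rho=\exp(-\pi aH^2/\lambda).\tag{4}$$

The first lemma bounds the energy of a material disc whose rim encircles a needle. Let $P$ denote the orthogonal projection along $e_i$.

**Lemma 3.2.** *Let $S$ be a flat disc of radius at most one, let $T<H-1$, and let $M\ge1$. Let $v\in W^{1,2}(S;\mathbb R^3)$ have trace in $W^{1,2}(\partial S)$ and satisfy*
$$v\notin\mathcal N\ \text{ a.e.},\qquad\int_S|\partial_1v\times\partial_2v|^2\le M.$$
*Suppose that $v(\partial S)$ lies in a ball $V\subset\{z_3<T\}$ whose $\rho$-neighborhood meets $\gamma$ exactly in one chord, lying on the line $\{Pz=p\}$. Suppose also that $|Pv-p|\ge\rho$ on $\partial S$, and that $Pv|_{\partial S}$ has winding number $\pm1$ about $p$. Then, with an absolute constant $C$,*
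$$\int_{S\cap\{T<v_3<H\}}|\nabla v_3|^2\ge\frac{4\pi(H-T-1)^2}{\log(CM/\rho^2)}.$$

*Proof.* We construct a divergence-free field of unit flux that runs inside the needle and leaves it near the tip. Let $\beta_1\ge0$ be a smooth radial function with integral one and compact support in the unit disc. Put $\beta_\rho=\rho^{-2}\beta_1(\cdot/\rho)$. The field $X_0=\beta_\rho(\zeta)\nabla\zeta_1\times\nabla\zeta_2$, extended by zero, is smooth and divergence free.

Above height $H-1$, let $\zeta$ denote the horizontal offset from the vertical ray. Take a smooth step function $\chi$ that rises from zero at $H-1$ to one at $H$. Put
$$q(\zeta)=\frac{\zeta}{2\pi|\zeta|^2}\int_{|\tilde\zeta|<|\zeta|}(\beta_1-\beta_\rho)\,d\tilde\zeta,$$
$$X=X_0+\chi(z_3)(\beta_1-\beta_\rho)(\zeta)\,e_3-\chi'(z_3)\,q(\zeta).$$
Since $\operatorname{div}q=\beta_1-\beta_\rho$, the field $X$ is divergence free. It is smooth and bounded. Outside $\mathcal N$ it satisfies $|X|\le C/\rho$ and vanishes for $z_3\le H-1$.

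Write $X=\operatorname{curl}A$. Approximating $v$ by smooth maps in $W^{1,2}(S)$ and $W^{1,2}(\partial S)$, we obtain
$$\int_SX(v)\cdot(\partial_1v\times\partial_2v)=\oint_{\partial S}A(v)\cdot dv.$$
On $V$ we have $X=\pm\beta_\rho(Pz-p)e_i$. Up to the gradient of a function on $V$, the potential $A$ is thus the angle form $\pm d\theta/2\pi$ wherever $|Pz-p|\ge\rho$. Hence the circulation is $\pm1$, and
$$1\le\frac C\rho\,M^{1/2}\,|\{v_3>H-1\}|^{1/2}.$$

The function $f=\min\{(v_3-T)_+,H-T-1\}$ belongs to $W^{1,2}_0(S)$. It takes the value $H-T-1$ on a set of measure at least $\alpha=\rho^2/(C^2M)$. Symmetrization [13] gives $\int_S|\nabla f|^2\ge4\pi(H-T-1)^2/\log(|S|/\alpha)$, which is the claim. □

The second lemma provides the matching upper bound.

**Lemma 3.3.** *Let $\gamma_1,\dots,\gamma_N$ be disjoint wires, and let $\lambda_1,\dots,\lambda_N,\varepsilon>0$. There is $H_*$ with the following property. For needles $\mathcal N_l$ along $\gamma_l$ with tensions $\lambda_l$ and any heights $H_l\ge H_*$, there is $\Phi\in\mathcal D(G)$ with $\bigcup_l\mathcal N_l\subset\Phi(B)$ such that $\varphi=y_0\circ\Phi$ satisfies*
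$$\|\varphi-y_0\|\le\varepsilon,\qquad\mathcal E(\varphi)\le\mathcal E(y_0)+\sum_l\lambda_l\,\mathcal H^1(\gamma_l\cap\overline\Omega)+\varepsilon.$$

*Proof.* We choose $\kappa\in(0,1)$ small, then $r_0$ small, and finally $H_*$ large. The tubes of radius $r_0$ about the wires are disjoint and lie in $G$. Outside them we put $\Phi=\mathrm{id}$. We consider one tube and drop the index $l$.

*Construction.* Let $f$ be smooth, with $f=0$ on $(-\infty,0]$, $f=1$ on $[1,\infty)$, and $0\le f'\le1+\kappa$. Set
$$L=\log\frac{\kappa r_0}{2\rho},\qquad\tau(r)=(1+\kappa)H\,f\Big(\frac1L\log\frac{r_0}{2r}\Big).$$
Thus $\tau=0$ for $r\ge r_0/2$, and $\tau=(1+\kappa)H$ for $r\le\rho/\kappa$.

Let $\vartheta$ be the time-one map of the planar field $(\log\kappa)\chi(|\zeta|/r_0)\zeta$, where the cut-off $\chi$ equals one on $[0,\frac12]$ and is supported in $[0,1)$. Then $\vartheta(\zeta)=\kappa\zeta$ for $|\zeta|\le r_0/2$. Define $\Phi=\Psi\circ\Theta\circ\Psi^{-1}$ by
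$$\Theta(s,\zeta)=\big(s+\tau(|\zeta|),\ \vartheta(\zeta)\big).\tag{5}$$
This is a composition of two time-one maps. To obtain compact support, we multiply both generating fields by a nonnegative cut-off in $s$ that equals one for $|s|\le10H$. Formula (5) remains valid for $|s|\le8H$, and $\Theta$ never decreases $s$.

A point of the needle has $|\zeta|<\rho$ and $s\le H+O(1)$. If $s\ge-6H$, its preimage has parameter $s-(1+\kappa)H\le-\kappa H+O(1)$. Otherwise the parameter of its preimage is below $-6H$. For large $H$ the preimage lies in $B$ in both cases. Hence $\mathcal N\subset\Phi(B)$.

*Energy.* Since $\nabla\vartheta=\kappa I$ wherever $\tau'\ne0$,
$$|\nabla\Theta|^2\le C_\kappa+|\tau'|^2,\quad|\operatorname{cof}\nabla\Theta|^2\le C_\kappa+\kappa^2|\tau'|^2,\quad C_\kappa^{-1}\le\det\nabla\Theta\le C_\kappa,$$
with $C_\kappa$ independent of $r_0$ and $H$. A point of $\Omega$ at which $\tau$ exceeds a constant $C_1$, depending on the wire, is carried to the upper vertical part of the tube. There $\nabla(y_0\circ\Psi)$ is a rotation. Thus, in the intersection of the tube with $\Omega$,
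$$W(\nabla\varphi)\le C_\kappa+\frac a2\big(1+C\kappa+C\,1_{\{\tau\le C_1\}}\big)|\tau'|^2,$$
where $C$ depends only on $y_0$, $a$, and $b$. By (4), $L\sim\pi aH^2/\lambda$ as $H\to\infty$. Therefore
$$\frac a2\int|\tau'|^2d\zeta=\frac{\pi a(1+\kappa)^2H^2}{L}\int_0^1f'^2\,dt\le(1+\kappa)^3\lambda+o(1).$$
The set $\{\tau\le C_1\}$ contributes $O(1/H)$ to this integral.

The volume element is $(1+O(r_0))\,ds\,d\zeta$. The measure of $\{s:\operatorname{dist}(\gamma(s),\Omega)<r_0\}$ tends to $\mathcal H^1(\gamma\cap\overline\Omega)$ as $r_0\to0$. The term $C_\kappa$ contributes $O(C_\kappa r_0^2)$. This proves the energy bound.

Finally, $|\varphi-y_0|\le C(\tau+r_0)$ in the tube, and $\int\tau^2d\zeta=O(H^2/L^2)\to0$. □

Next we distribute wires evenly over cubes. Each wire crosses its cube many times, so that the cost of leading it there is negligible. Different needles receive very different heights, so that their energies add.

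**Lemma 3.4.** *Let $U_1,\dots,U_k$ be open axis-parallel cubes compactly contained in $G\setminus\partial\Omega$. Let $i_j\in\{1,2,3\}$, $\Lambda_j>0$, and*
$$\mathcal F_k(y)=\mathcal E(y)+\sum_{j=1}^k\Lambda_j\int_{\{v\in U_j\}}|c_{i_j}(v)|\,dx.$$
*For every $\varepsilon>0$ there are $\Phi_n\in\mathcal D(G)$ for which* (i) *holds with the bound $\mathcal F_k(y_0)+\varepsilon$, and* (ii) *holds with $\mathcal F_k$ in place of $\mathcal F$.*

*Proof. Choice of the wires.* Fix a large integer $m$. Consider one triple $(U,i,\Lambda)$, and let $\ell$ be the side length of $U$. Take a square lattice of spacing $\ell/(mn)$ with $(mn)^2$ points in $PU$. Modulo $(\ell/m)\mathbb Z^2$, these points fall into $n^2$ classes of $m^2$ points each.

For each class we form one wire from the $m^2$ segments $U\cap P^{-1}(p)$. Proceeding row by row, we join neighboring segments by arcs of length $O(1/m)$ outside $U$, alternately at the two opposite faces. We join the two free ends to vertical rays within the connected set $G\setminus\overline U$, by paths whose length is bounded independently of $m$ and $n$. The wire meets $U$ only in its segments. We give it the tension
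$$\lambda=\Lambda\ell^2/(mn)^2.$$

We do this for all $k$ triples. Generic translations of the lattices make all closed segments disjoint. We choose distinct rays and perturb the connecting pieces into general position, so that all wires are embedded and pairwise disjoint. For the family belonging to $U$,
$$\sum_l\lambda\,\mathcal H^1(\gamma_l\cap\overline\Omega)\le\Lambda|U\cap\Omega|+C/m,$$
with $C$ independent of $m$ and $n$. We fix $m$ so that these errors sum to at most $\varepsilon$.

Number all wires consecutively and apply Lemma 3.3 with error $1/n$. Choose the heights so large that, in addition,
$$H_0:=n+R,\qquad H_l\ge nH_{l-1},\qquad\rho_l\le1/n.\tag{6}$$
This defines $\Phi_n$ and proves (i).

*Splitting of the energy.* Let $y_n$ be as in (ii). Then $v_n=y_0^{-1}\circ y_n$ avoids all needles a.e. We pass to a subsequence along which $\mathcal E(y_n)$ tends to its lower limit. Let $\mu_n^j$ be the measure $\frac a2|\nabla v_{n,3}|^2dx$, restricted to the points at which $H_{l-1}<v_{n,3}<H_l$ for some wire $l$ of the $j$th family.

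These sets are disjoint for different $j$. They lie in $A_n=\{v_{n,3}>H_0\}$, where $v_n=y_n$. Hence
$$\mathcal E(y_n)\ge\int_{\Omega\setminus A_n}W(\nabla y_n)\,dx+\sum_j\mu^j_n(\Omega).$$
Since $|A_n|\to0$, we may assume that $\sum|A_n|<\infty$ and $\mu_n^j\overset*\rightharpoonup\mu^j$. Apply Lemma 2.1 on $\Omega\setminus\bigcup_{n\ge n_0}A_n$ and let $n_0\to\infty$. This gives
$$\lim\mathcal E(y_n)\ge\mathcal E(y)+\sum_j\mu^j(\Omega).$$
Dropping the index $j$, it remains to show that
$$\frac{d\mu}{dx}\ge\Lambda|c_i(v)|\quad\text{a.e. on }\{v\in U\}.\tag{7}$$

*Density estimate.* We use the blow-up method of [9]. For a.e. $x_0\in\{v\in U\}$, the matrix $F=\nabla v(x_0)$ has positive determinant, and
$$r^{-1}\big(v(x_0+rx)-v(x_0)\big)\to Fx\quad\text{in }W^{1,2}_{\rm loc}\quad\text{as }r\to0.$$
Moreover, $d\mu/dx(x_0)$ can be computed along shrinking cylinders of any fixed shape and orientation.

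Fix such a point, and put $c=c_i(v)(x_0)$ and $e=c/|c|$. Let $D$ be the unit disc in $e^\perp$, and let $Z=D+(-1,1)e$. Since $Fc=(\det F)e_i$, we have $PFe=0$. The ellipse $E=PF(D)$ has area $\pi|c|$.

Fix $\delta\in(0,\frac14)$. Let $\delta'\in(0,1)$ be less than half the distance between $(1-2\delta)E$ and the complement of $(1-\delta)E$. The interpolation inequality on circles gives
$$\int_{-1}^1\int_{1/2}^1\sup_{te+\sigma\partial D}|f|^2\,d\sigma\,dt\le C\|f\|_{L^2(Z)}\|f\|_{W^{1,2}(Z)}.$$
We apply it first to the rescaled difference between $v$ and its affine approximation. For fixed small $r$, we then apply it to the rescaling of $v_n-v$. With Fubini's theorem and Chebyshev's inequality, we obtain the following for all small $r$ and, given $r$, all large $n$.

For all $t\in(-1,1)$ outside a set of measure $2\delta$, there is $\sigma\in(1-\delta,1)$ such that the disc $S=x_0+r(te+\sigma D)$ has these properties:

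- $v_n$ belongs to $W^{1,2}(S)$, has trace in $W^{1,2}(\partial S)$, and avoids all needles a.e. on $S$;
- $\int_S|\operatorname{cof}\nabla v_n|^2\le M$, where $M\ge1$ does not depend on $n$ or $t$;
- $|v_n(x)-v(x_0)-F(x-x_0)|\le\delta'r$ on $\partial S$.

The loop $v_n(\partial S)$ lies in the ball $V$ of radius $(2|F|+1)r$ about $v(x_0)$. For small $r$, the concentric ball of twice this radius lies in $U$ and has diameter less than $\ell/m$. It therefore meets each wire of the family in at most one chord.

The projected loop winds once about every point of $Pv(x_0)+r(1-2\delta)E$, at distance at least $\delta'r$. As $n\to\infty$, this ellipse contains
$$(1+o(1))(1-2\delta)^2\pi|c|r^2(mn/\ell)^2$$
lattice points, and they belong to different wires.

For large $n$, Lemma 3.2 applies to each of these wires with $T=H_{l-1}$ and $H=H_l$. By (4) and (6),
$$\frac a2\int_{S\cap\{H_{l-1}<v_{n,3}<H_l\}}|\nabla v_{n,3}|^2\ge(1-o(1))\lambda,$$
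uniformly in $l$ and $t$. The height ranges are disjoint, so we may sum over $l$. Integrating over $t$ and letting $n\to\infty$ yields
$$\mu(x_0+r\overline Z)\ge(1-2\delta)^3\Lambda|c|\,|rZ|.$$
Letting $r\to0$ and then $\delta\to0$ proves (7). □

*Proof of Theorem 3.1.* Approximate $w_i$ from below by its infima on dyadic cubes compactly contained in $G\setminus\partial\Omega$. Taking successive differences gives countably many triples $(U_j,i_j,\Lambda_j)$ with
$$w_i=\sum_{j:\,i_j=i}\Lambda_j1_{U_j}\quad\text{a.e.}$$
Thus $\mathcal F_k\uparrow\mathcal F$ on $\mathcal A$.

For each $k$, apply Lemma 3.4 with $\varepsilon=1/k$. A sufficiently late member of the resulting sequence, which we call $\varphi_k$, satisfies
$$\|\varphi_k-y_0\|\le1/k,\qquad\mathcal E(\varphi_k)\le\mathcal F(y_0)+2/k.$$
It also has the following property. For every $y$ that avoids $\varphi_k(B)$ a.e. and satisfies $\|y\|+\mathcal E(y)\le k$, there is $\tilde y\in\mathcal A$ with
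$$\|\tilde y-y\|\le1/k,\qquad\mathcal F_k(\tilde y)\le\mathcal E(y)+1/k.$$
Indeed, a sequence of counterexamples would have a weakly convergent subsequence. By Lemma 3.4, its limit would serve as $\tilde y$ for late members of that subsequence.

Now (i) is clear. If $y_k\rightharpoonup y$ as in (ii), then also $\tilde y_k\rightharpoonup y$ with bounded energy. For fixed $j$, lower semicontinuity gives
$$\mathcal F_j(y)\le\liminf_k\mathcal F_j(\tilde y_k)\le\liminf_k\mathcal E(y_k).$$
Letting $j\to\infty$ proves (ii). □

## 4. Controllability by boundary displacements.

We can now state the main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mathbb R^3\setminus\overline\Omega$ be connected. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. For every $y_0\in\mathcal D(\mathbb R^3)$ there are $\varphi_n\in\mathcal D(\mathbb R^3)$ with*
$$\varphi_n=y_0\ \text{ on }\partial\Omega\setminus\Gamma,\qquad\sup_n\mathcal E(\varphi_n)<\infty,$$
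*such that every sequence of solutions $y_n$ of* (1) *with controls $\varphi_n$ converges to $y_0$ weakly in $W^{1,2}(\Omega)$.*

For the proof we choose weights that make $y_0$ the only minimizer of $\mathcal F$ with its boundary values. The field
$$g=-\nabla y_0^T\operatorname{div}W'(\nabla y_0)$$
measures the failure of equilibrium. It is smooth and compactly supported in $\mathbb R^3$. Integrating in $x_i$ and adding a constant, we find smooth $\tilde w_i\ge0$, bounded together with all derivatives, such that $\partial_i\tilde w_i=-g_i$ for each $i$.

**Lemma 4.2.** *Let $\mathcal F$ be given by* (3) *with $w_i=\Lambda+\tilde w_i$. If $\Lambda$ is large enough, then $y_0$ is the only $y\in\mathcal A$ with $y=y_0$ on $\partial\Omega$ and $\mathcal F(y)\le\mathcal F(y_0)$.*

*Proof.* Let $y$ be such a deformation. All constants below are independent of $y$ and $\Lambda$. By Lemma 2.2, $v\in\Omega$ a.e. Put $\xi=y-y_0$, $\theta=v-\mathrm{id}$, and $c_{ij}=c_i(v)\cdot e_j$. Define
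$$Q=\|\nabla\xi\|+\|\operatorname{cof}\nabla y-\operatorname{cof}\nabla y_0\|,\qquad\Delta=\sum_i\int_\Omega\big(|c_i(v)|-c_{ii}\big)\,dx\ge0.$$
Since $\theta\in W_0^{1,2}$, we have $\int_\Omega c_{ii}=|\Omega|$. Consequently
$$\mathcal E(y)\le\mathcal E(y_0)+\sum_i\int_\Omega\tilde w_i\,dx\le C.\tag{8}$$
The functions $|\xi|$ and $|\theta|$ are pointwise comparable. The chain rule and Poincaré's inequality give
$$\|\theta\|+\|\nabla\theta\|+\|\operatorname{cof}\nabla v-I\|+\|\operatorname{cof}\nabla\xi\|\le CQ.$$

*Expansion of the energy.* As in [17], we combine polyconvexity with the divergence structure of minors. For smooth $\psi$, integration by parts yields
$$\Big|\int_\Omega\psi\operatorname{cof}\nabla\xi\Big|\le C_\psi\|\xi\|\,\|\nabla\xi\|,\qquad\Big|\int_\Omega\psi\det\nabla\xi\Big|\le C_\psi\|\xi\|\,\|\operatorname{cof}\nabla\xi\|.\tag{9}$$
The first estimate also holds for $\theta$.

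Expand the two squares in $W$ about $\nabla y_0$, and bound $h$ below by its tangent at $\det\nabla y_0$. The quadratic remainders of the squares contribute at least $c_0Q^2$, with $c_0>0$. The remaining terms are linear in $\nabla\xi$, $\operatorname{cof}\nabla\xi$, and $\det\nabla\xi$, with smooth coefficients. The coefficient of $\nabla\xi$ is $W'(\nabla y_0)$. Using (9) and $\xi=\nabla y_0\,\theta+O(|\theta|^2)$, we obtain
$$\mathcal E(y)-\mathcal E(y_0)\ge c_0Q^2+\int_\Omega g\cdot\theta\,dx-C\|\theta\|Q.\tag{10}$$

For the additional term in $\mathcal F$ we write
$$\tilde w_i(v)c_{ii}-\tilde w_i=\nabla\tilde w_i\cdot\theta+\tilde w_i\,(c_{ii}-1)+O\big(|\theta|^2+|\theta|\,|c_{ii}-1|\big).$$
Here $c_{ii}-1=\sum_{j\ne i}\partial_j\theta_j+(\operatorname{cof}\nabla\theta)_{ii}$. Integration by parts and (9) give
$$\sum_i\int_\Omega\big(\tilde w_i(v)c_{ii}-\tilde w_i\big)\,dx\ge-\int_\Omega g\cdot\theta\,dx-C\|\theta\|Q.$$
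We add this to (10) and use $|c_i(v)|\ge c_{ii}$ to find
$$0\ge\mathcal F(y)-\mathcal F(y_0)\ge c_0Q^2+\Lambda\Delta-C\|\theta\|Q.$$
Hence
$$Q\le C\|\theta\|,\qquad\Delta\le C\|\theta\|^2/\Lambda.\tag{11}$$

*Rigidity.* Let $i\ne j$. Test the divergence-free field $c_i(v)$ with $v_i|\theta_j|\in W_0^{1,2}$. Since $c_i(v)\cdot\nabla\theta_j=-c_{ij}$ and $v$ is bounded,
$$\int_\Omega|\theta_j|\det\nabla v\,dx\le C\int_\Omega|c_{ij}|\,dx.$$
Moreover, $c_{ij}^2\le2|c_i(v)|\,(|c_i(v)|-c_{ii})$. The Cauchy–Schwarz inequality, (8), and (11) therefore give
$$\int_\Omega|\theta|\det\nabla v\,dx\le C\Delta^{1/2}\le C\Lambda^{-1/2}\|\theta\|.\tag{12}$$

Suppose that $\theta\ne0$. By (11) and the Sobolev inequality, $\|\theta\|_{L^6}\le C\|\theta\|$. Hölder's inequality then shows that $|\theta|^2\ge\|\theta\|^2/(2|\Omega|)$ on a set whose measure is at least a constant $\alpha>0$. By (8) and the blow-up of $h$, there is a constant $\delta>0$ such that $\det\nabla v\ge\delta$ outside a set of measure $\alpha/2$. Thus the left-hand side of (12) is at least a fixed positive multiple of $\|\theta\|$. This is impossible for large $\Lambda$. □

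*Proof of Theorem 4.1.* The set $G=\mathbb R^3\setminus(\partial\Omega\setminus\Gamma)$ is open and connected, and its complement is a null set. Apply Theorem 3.1 with the weights from Lemma 4.2. Since $\Phi_n\in\mathcal D(G)$, we have $\varphi_n=y_0$ on $\partial\Omega\setminus\Gamma$.

The states satisfy $\mathcal E(y_n)\le\mathcal E(\varphi_n)$ and $y_n-\varphi_n\in W_0^{1,2}$, so they are bounded in $W^{1,2}$. By Lemma 2.2 they take values in $\varphi_n(\Omega)$, which is disjoint from $\varphi_n(B)$. Every weak limit point $y$ therefore satisfies $y=y_0$ on $\partial\Omega$ and
$$\mathcal F(y)\le\limsup\mathcal E(\varphi_n)\le\mathcal F(y_0).$$
Lemma 4.2 gives $y=y_0$. □

*Remark 4.1.* The target $y_0$ is not required to satisfy any equation. Take, for example, $y_0\in\mathcal D(\Omega)$ with $y_0\ne\mathrm{id}$. The body is then clamped in its reference position outside $\Gamma$, and the minimizers converge weakly to $y_0$. Yet $\mathcal E(y_0)>\mathcal E(\mathrm{id})$ by Jensen's inequality. Thus even minimality under compactly supported variations is lost in the limit.

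*Remark 4.2.* Minimality was used only through $\mathcal E(y_n)\le\mathcal E(\varphi_n)$, and $\varphi_n$ is a diffeomorphism. The result therefore also holds for minimizers in any subclass of $\mathcal A$ that contains the diffeomorphisms, for instance under the injectivity condition of [5]. The same is true in the next section.

## 5. Implant design.

We return to the slab of section 2.3, where the skin is free and $G=\omega\times\mathbb R$. Needles inside the tissue guide its vertical fibers. Needles outside it restrict the region that the bulk of the tissue can occupy.

**Theorem 5.1.** *Let Assumption 2.1 hold for the slab, and let $y_0\in\mathcal D(G)$ and $\eta>0$. There is an implant $\varphi\in\mathcal D(G)$ such that each of its sliding or bonded states $y$ satisfies*
$$\|y-\tilde y\|_{L^2(\Omega)}+\|y-\tilde y\|_{L^2(\Gamma_t)}<\eta\tag{13}$$
*for some $\tilde y\in\mathcal A$ of the form*
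$$\tilde y(x)=y_0\big(\phi(x'),t(x)\big),\qquad0\le t\le d.\tag{14}$$
*Here $\phi:\overline\omega\to\overline\omega$ is continuous and onto. For bonded states, $\phi=\mathrm{id}$.*

*Proof.* Apply Theorem 3.1 with $w_1=w_2=0$ and $w_3=\Lambda(1_G+1_{G\setminus\overline\Omega})$. The states for $\varphi_n$ are bounded in $W^{1,2}$. Any weak limit point $y$ takes values in $\overline G$ and equals the identity on $\Gamma_d$. In the bonded case it also equals $y_0$ on $\Gamma_c$.

The lateral boundary condition gives $\int_\Omega c_3(v)\cdot e_3=|\Omega|$. Since $v\in G$ a.e., the inequality $\mathcal F(y)\le\mathcal F(y_0)$ becomes
$$\mathcal E(y)+\Lambda\Delta(v)\le\mathcal E(y_0),\tag{15}$$
where
$$\Delta(v)=\int_\Omega\big(|c_3(v)|-c_3(v)\cdot e_3\big)\,dx+\int_{\{v\notin\overline\Omega\}}|c_3(v)|\,dx.$$

For either type of contact, let $\mathcal S_\Lambda$ be the set of $y\in\mathcal A$ that take values in $\overline G$ and satisfy (15) and the respective boundary conditions. The functional $\Delta$ is nonnegative and lower semicontinuous, and the trace operator is compact. Hence the sets $\mathcal S_\Lambda$ are compact for the norm in (13). They decrease to a set $\mathcal S_\infty\ni y_0$ on which $\Delta=0$.

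Choose $\Lambda$ so that $\mathcal S_\Lambda$ lies within distance $\eta/3$ of $\mathcal S_\infty$. Then choose $n$ so that all states for $\varphi=\varphi_n$ lie within distance $\eta/3$ of $\mathcal S_\Lambda$. Both choices can be made for the two types of contact at once.

It remains to describe $\tilde y\in\mathcal S_\infty$. For $v=y_0^{-1}\circ\tilde y$ we have $c_3(v)\ne0$ a.e. Thus $\Delta(v)=0$ implies that $v\in\overline\Omega$ a.e. and that $c_3(v)$ is a positive multiple of $e_3$. As $c_3(v)$ is orthogonal to $\nabla v_1$ and $\nabla v_2$, the map $\phi=(v_1,v_2)$ does not depend on $x_3$.

Extend $\phi$ by the identity outside $\omega$. It is then a planar $W^{1,2}_{\rm loc}$ map with positive Jacobian a.e., and such maps are continuous [16]. It is onto because its degree is one. In the bonded case $v=\mathrm{id}$ on $\Gamma_c$, so that $\phi=\mathrm{id}$. □

**Corollary 5.2.** *Let $y_{\rm ref}\in L^2(\Gamma_t;\mathbb R^3)$ take values in $\overline G$. Then*
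$$\inf_{\varphi\in\mathcal D(G)}\ \sup\{J_0(y):y\text{ is a bonded state for }\varphi\}=0.$$
*In particular, the bonded design problem has no solution if $y_{\rm ref}\notin H^{1/2}(\Gamma_t)$.*

*Proof.* We regard $y_{\rm ref}$ as a function on $\omega$. By truncation, we may assume that it takes values in the closure of $G_R=\omega\times(-R,R)$ for some $R>d$. Let $\varepsilon>0$. Lebesgue's and Vitali's theorems provide finitely many disjoint closed squares $Q_l\subset\omega$ and distinct points $p_l\in G_R$ with
$$\Big|\omega\setminus\bigcup_lQ_l\Big|<\varepsilon,\qquad\sum_l\int_{Q_l}|y_{\rm ref}-p_l|^2<\varepsilon.$$

There is $y_0\in\mathcal D(G_R)$ that maps each box $Q_l\times[0,d]$ into the ball of radius $\varepsilon$ about $p_l$. To construct it, choose a diffeomorphism in $\mathcal D(G_R)$ that moves the centers of the boxes to the points $p_l$. Compose it with sufficiently strong contractions of the boxes toward their centers.

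Every $\tilde y$ of the form (14) with $\phi=\mathrm{id}$ then satisfies $J_0(\tilde y)\le C\varepsilon$ for small $\varepsilon$, where $C$ depends only on $G_R$. Theorem 5.1 gives the first claim. The second follows because every state has its trace in $H^{1/2}(\Gamma_t)$. □

*Remark 5.1.* For sliding contact, Theorem 5.1 controls the shape of the face. Let $\psi(\Gamma_t)$, with $\psi\in\mathcal D(G)$, be the desired surface, and let $\omega'\Subset\omega$. Take $y_0=\psi\circ\sigma$, where $\sigma\in\mathcal D(G)$ preserves vertical lines and maps $\omega'\times[0,d]$ into $\omega'\times[d-\varepsilon,d]$. The part of the skin of $\tilde y$ on which $\phi\in\omega'$ is then within Hausdorff distance $O(\varepsilon)$ of $\psi(\omega'\times\{d\})$. We do not control $\phi$, and so we do not obtain Corollary 5.2 for sliding states.

## 6. Conclusion.

For compressible Mooney–Rivlin materials, thin obstacles add a term of the form (3), with freely chosen weights, to the elastic energy. As a consequence, every compactly supported smooth diffeomorphism is a weak limit of global minimizers of displacement problems. In a confined slab, the bonded design problem without geometric restrictions has optimal value zero for every target within the confinement.

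The controls that achieve this have no surgical meaning. Their needles pull small portions of the tissue, including parts of the skin, arbitrarily far away. The results show that the material law and energy minimization do not exclude such controls, so this must be done by the design model.

The construction rests on the fact that points in a plane have zero $W^{1,2}$ capacity. It does not apply to energies that control $|F|^p$ for some $p>2$. Nor does it determine the attainable states for the normal graph implants or the dead loads of [11]. These questions are left open, as is tracking of the parametrized skin under frictionless contact.
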